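\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Minimax Error of Arbitrary Linear Measurements\\
under Noise and Sparse Adversarial Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

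\begin{document}
\maketitle

\begin{abstract}
For an arbitrary matrix $A\in\R^{m\times n}$, Halder, Reiffers-Masson, A\"issa-El-Bey and Thoppe determined which features of $x$ survive the corruption of $q$ entries of $Ax$. They left open how accurately these features can be recovered when the measurements are also noisy. Optimal rates are known for random and otherwise special designs. For a general matrix, the available upper and lower bounds differ by a factor polynomial in $q$.

We show that for every matrix and every seminorm loss, the minimax error is governed by one convex quantity, the \emph{robust width} $W_k$. For subgaussian noise of unknown law, the minimax error is $W_{2q}$ up to universal constants. Our main theorem says that knowing the noise to be white Gaussian is of almost no help: the minimax error is then between $W_{\lfloor q/L\rfloor}/L$ and $2W_{2q}$, where $L=m^{o(1)}$. The upper bound is attained by a noisy form of $\ell_0$-decoding, and for a linear functional by a max--min of linear estimators. The lower bound cannot be obtained by comparing two signals. We prove it by constructing a recursive attack that hides inside the Gaussian noise.
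\end{abstract}

\section{Introduction}

A sensor network under attack suffers from two kinds of error. Every reading carries a little random noise, and a few readings may be arbitrary. Error correction over the reals \cite{CT,CR}, secure state estimation \cite{FTD,LSE} and robust regression \cite{BJK,DT,Gao} all address this situation. The sharp results in these areas assume a random design or a condition of restricted isometry type. A matrix that is dictated by a network or by a physical system need satisfy neither.

Halder et al.\ \cite{HRAT} dropped all assumptions on the matrix in the noiseless case. Let $U$ be the orthogonal projector onto their \emph{robust subspace}, the intersection of the row spaces of the submatrices $A_T$ with $m-2q$ rows. They proved that $Ux$ is exactly the information about $x$ that survives $q$ corruptions, and they listed recovery under noise as a direction for future work. We study it in the model
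\begin{equation}\label{eq:model}
y=Ax+z+e,\qquad \|e\|_0\le q .
\end{equation}
Here $A$ is known, $x\in\R^n$ is unknown, and $z$ is random noise. The corruption $e$ is chosen by an adversary who may see $x$ and $z$. The next example shows that the usual measures of noise sensitivity can be far from the truth.

\begin{example}\label{ex:sensors}
Each of $M$ sensors reports $\theta+x_j$, where $\theta$ is the quantity of interest and $x_j$ is an unknown offset. Each offset is calibrated by $M^2$ weak measurements of $M^{-3/2}x_j$. All $m=M+M^3$ measurements carry independent standard Gaussian noise, and $q=M/4$ of them may be corrupted.

After any $2q$ rows are deleted, least squares still estimates $\theta$ with error $O(1)$. Moreover, no attack makes two fixed signals indistinguishable if their values of $\theta$ differ by more than $C\sqrt{\log M}$. Nevertheless, the smallest achievable error in $\theta$ is $M^{1/2+o(1)}$ (Section~\ref{sec:sensors}).
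\end{example}

We therefore ask:

\medskip
\emph{For a given matrix $A$, budget $q$ and seminorm $\ell$, how small can the error $\ell(\hat x-x)$ be made in the model \eqref{eq:model}, and which estimator attains it?}
\medskip

Let $G$ be a standard Gaussian vector in $\R^m$. The answer is given by
\begin{equation}\label{eq:W}
W_k=\inf\bigl\{\E N(G):\ N\text{ a seminorm on }\R^m,\ N(Av+e)\ge\ell(v)\text{ for all $v$ and }\|e\|_0\le k\bigr\}.
\end{equation}
The number $W_{2q}$ is finite precisely when $\ell(x)$ depends only on $Ux$. It is thus a quantitative form of the robust subspace.

\subsection{Contributions}

\begin{enumerate}
\item \emph{White Gaussian noise.} Our main result (Theorem~\ref{thm:white} and Corollary~\ref{cor:white}) bounds the minimax error $R_q$ for every $A$ and $\ell$:
\[
\frac{W_{\lfloor q/L\rfloor}}{L}\le R_q\le 2W_{2q},\qquad L=\Lambda^{o(1)},\qquad \Lambda\asymp d+q\log(m/q),
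\]
where $d$ is the rank of $\ell$. To our knowledge, the best earlier bounds for general matrices leave a gap of order $\sqrt\Lambda$ (Section~\ref{sec:modulus}).

\item \emph{Noise of unknown law.} For subgaussian noise, the minimax error is $W_{2q}$ up to universal constants (Theorem~\ref{thm:cx}). For a linear functional and noise dominated by $G$ in convex order, it equals $W_{2q}$ exactly (Corollary~\ref{cor:functional}).

\item \emph{The attack.} In Section~\ref{sec:white} we show that a short linear combination of dependent copies of any subgaussian vector is, with high probability, a difference of two Gaussian vectors of moderate variance. This is the source of the lower bound.

\item \emph{Examples.} In Section~\ref{sec:apps} we show that two-point lower bounds can be too small by a factor $q^{1/2-o(1)}$, and that $L$ cannot be replaced by a constant.
\end{enumerate}

\section{Formalizing Robustness under Noise}

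Throughout, $|\cdot|$ is the Euclidean norm of a vector or tensor, logarithms are natural, and $c_0,C$ denote positive universal constants. We fix $A$, an integer $1\le q\le m/2$, and a nonzero seminorm $\ell$ on $\R^n$. Its rank $d$ is the codimension of $\ker\ell$. Typical choices are $\ell(v)=|Uv|$, $\ell(v)=\|Uv\|_\infty$ and $\ell(v)=|c^\top v|$.

\subsection{The Minimax Error}

\begin{definition}
For a class $\cP$ of laws on $\R^m$, let
\[
R_q(\cP)=\inf_{\hat x}\ \sup\ \E\,\ell\bigl(\hat x(Ax+z+e)-x\bigr).
\]
The infimum is over Borel maps $\hat x$. The supremum is over $x\in\R^n$ and over all joint laws of $(z,e)$ such that the law of $z$ is in $\cP$ and $\|e\|_0\le q$.
\end{definition}

Multiplying the noise by $s>0$ multiplies the minimax error by $s$, so we work at unit noise level.

We write $X\preceq G$ if $\E f(X)\le\E f(G)$ for every convex $f$. Such an $X$ is centered and satisfies $\E\exp\ip\theta X\le\exp(|\theta|^2/2)$. The relation is preserved when $X$ is replaced by $-X$, by a conditional expectation of $X$, or by an orthogonal projection of $X$. We use three noise classes:
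\begin{itemize}
\item $R_q$ is the minimax error when $z$ is standard Gaussian;
\item $R_q^{\rm cx}$ is the minimax error over all $z\preceq G$;
\item $R_q^{\rm sg}$ is the minimax error over all centered $z$ with $\Prb(|\ip\theta z|\ge t)\le2\exp(-t^2/2)$ for unit vectors $\theta$.
\end{itemize}
By van Handel's form of Talagrand's comparison theorem (\cite{vH}; see \cite[Theorem 2.2]{HST}), every $z$ in the third class satisfies $c_0z\preceq G$. Hence
\begin{equation}\label{eq:classes}
R_q\le R_q^{\rm cx}\le R_q^{\rm sg}\le R_q^{\rm cx}/c_0 .
\end{equation}

\subsection{Random Ambiguities}

Without noise, a signal difference $v$ is invisible when $\|Av\|_0\le2q$. With noise, the invisible differences are random vectors.

\begin{lemma}\label{lem:coupling}
Let $s>0$, and let $z,z',V,E$ be jointly distributed random vectors. Suppose that the laws of $z/s$ and $z'/s$ are in $\cP$ and that $\|E\|_0\le2q$. If $\Omega$ is the event $\{AV+E=z-z'\}$, then
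\[
\E[\ell(V)1_\Omega]\le2sR_q(\cP).
\]
\end{lemma}

\begin{proof}
By scaling, take $s=1$. Write $E=e'-e$ with $e,e'$ both $q$-sparse. Let $x$ be independent of these variables and uniform on $[-t,t]^n$, and put $x'=x+V$. The vectors $y=Ax+z+e$ and $y'=Ax'+z'+e'$ agree on $\Omega$. For any estimator and any $b>0$, the truncated loss $\ell_b=\min(\ell,b)$ therefore satisfies
\[
\ell_b(V)1_\Omega\le\ell_b(\hat x(y)-x)+\ell_b(\hat x(y')-x').
\]
As $t\to\infty$, the total variation distance between the laws of $(x',z',e')$ and $(x,z',e')$ tends to zero. So, in the limit, each term on the right has expectation at most the worst-case error of $\hat x$. Now let $b\to\infty$.
\end{proof}

\subsection{The Robust Width}

\begin{definition}
Let $0\le k\le m$. A seminorm $N$ on $\R^m$ is \emph{$k$-admissible} if $N(Av+e)\ge\ell(v)$ whenever $\|e\|_0\le k$. The \emph{robust width} $W_k$ is the infimum \eqref{eq:W} of $\E N(G)$ over these seminorms.
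\end{definition}

The admissible seminorms form a convex set, and the objective is linear in $N$. Clearly $W_k$ is nondecreasing in $k$. Put
\[
\omega_k=\max_{|T|=m-k}\ \sup_{\ell(v)>0}\frac{\ell(v)}{|A_Tv|},\qquad
\Lambda_k=2d+6k\log(3m/k),\qquad\Lambda_0=2d .
\]
For a linear functional, $\omega_k$ is the largest standard error of least squares after $k$ rows are deleted. The sequence $\Lambda_k$ is increasing.

\begin{proposition}\label{prop:basic}
We have $\sqrt{2/\pi}\,\omega_k\le W_k\le\sqrt{\Lambda_k}\,\omega_k$. In particular, $W_{2q}<\infty$ if and only if $\ker U\subseteq\ker\ell$. If $W_k=\infty$ for some $k\le2q$, then $R_q=\infty$.
\end{proposition}

\begin{proof}
Conditioning on $\ip uG$ shows that every seminorm $N$ satisfies
\begin{equation}\label{eq:lip}
N(u)\le\sqrt{\pi/2}\,|u|\,\E N(G)\qquad(u\in\R^m).
\end{equation}
Applying this to $u=Av+e$, where $e$ cancels $Av$ outside $T$, gives the lower bound.

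Let $\Pi$ be the orthogonal projector onto $(A\ker\ell)^\perp$. For $|S|=k$, let $\Pi_S$ be the orthogonal projector onto $\Pi(\range A+\R^S)$. This space has dimension at most $d+k$. Put $N_0(u)=\max_S|\Pi_Su|$. If $u=Av+e$ and $e$ is supported in $S$, then
\begin{equation}\label{eq:proj}
\Pi_Su=\Pi u=A(v-v_0)+e\quad\text{for some }v_0\in\ker\ell .
\end{equation}
Hence $\omega_kN_0$ is $k$-admissible when $\omega_k<\infty$. Since $\E\exp(|\Pi_SG|^2/4)\le2^{(d+k)/2}$, Jensen's inequality gives
\begin{equation}\label{eq:N0}
\E N_0(G)^2\le4\log\Bigl(\tbinom mk2^{(d+k)/2}\Bigr)\le\Lambda_k .
\end{equation}
This proves the upper bound.

Next, $\omega_k<\infty$ if and only if $\ell$ vanishes on every $\ker A_T$ with $|T|=m-k$. For $k=2q$, these kernels span $\ker U$. Finally, if $\ell(v)>0$ and $\|Av\|_0\le2q$, apply Lemma~\ref{lem:coupling} with $z=z'$, $V=tv$ and $E=-tAv$, and let $t\to\infty$.
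\end{proof}

The width has a dual description. Call a pair $(v,e)$ of finitely valued random vectors a \emph{$k$-witness} if $\|e\|_0\le k$ and $Av+e\preceq G$. The next result is an instance of the duality between large convex bodies and subgaussian laws found by Dadush, Garg, Lovett and Nikolov \cite{DGLN}; see also \cite[Section 5]{HST}.

\begin{proposition}\label{prop:dual}
Suppose $W_k<\infty$. Every $k$-witness satisfies $\E\ell(v)\le W_k$ and $\E\ell(v)^2\le4W_k^2$. Conversely, for every $0<w<W_k$ there is a $k$-witness with
\[
\E\ell(v)\ge w,\qquad\E|Av+e|^2\le\Lambda_k .
\]
\end{proposition}

\begin{proof}
If $N$ is admissible, then $\E\ell(v)^p\le\E N(Av+e)^p\le\E N(G)^p$ for $p=1,2$. By \eqref{eq:lip} and the Gaussian Poincar\'e inequality, $\E N(G)^2\le(1+\pi/2)(\E N(G))^2$. This proves the first assertion.

By \eqref{eq:lip}, the seminorms with $\E N(G)\le w$ form a compact set under locally uniform convergence. None of them is admissible. So there are finitely many vectors $u_i=Av_i+e_i$, with $\ell(v_i)=1$ and $\|e_i\|_0\le k$, such that none of these seminorms has $N(u_i)\ge1$ for all $i$. Each $u_i$ is nonzero because $W_k<\infty$. It follows that
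\[
\E\max_i|\ip{\theta_i}G|>w\quad\text{on the affine space }\mathcal A=\{(\theta_i):\ip{\theta_i}{u_i}=1\text{ for all }i\}.
\]
The left side is the support function of the compact convex set
\[
\Bigl\{\bigl(\E[\phi_i(G)G]\bigr)_i:\ \phi_i\text{ odd and measurable},\ \textstyle\sum_i|\phi_i|\le1\Bigr\}.
\]
By the minimax theorem, some point $(\xi_i)$ of this set satisfies $\sum_i\ip{\theta_i}{\xi_i}\ge w$ on all of $\mathcal A$. This forces $\xi_i=\lambda_iu_i$ with $\sum_i\lambda_i\ge w$.

Given $G$, draw the label $(i,\pm)$ with probability $\max(\pm\phi_i(G),0)$, and the label $0$ with the remaining probability. Put $X=\E[G\mid\text{label}]$, so that $X\preceq G$. Since the $\phi_i$ are odd, the label $(i,\pm)$ has probability $p_i/2$, where $p_i=\E|\phi_i(G)|$, and on it $X=\pm\lambda_iu_i/p_i$. On the label $0$ we have $X=0$. Define $(v,e)$ to be $\pm\lambda_i(v_i,e_i)/p_i$ or $(0,0)$ accordingly. This is a witness, and $\E\ell(v)=\sum_i|\lambda_i|\ge w$.

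Finally, replace $X$ by $\Pi X$. By \eqref{eq:proj}, this only changes $v$ by an element of $\ker\ell$, and $|\Pi X|\le N_0(X)$. So \eqref{eq:N0} gives $\E|\Pi X|^2\le\Lambda_k$.
\end{proof}

\section{Main results}

We begin with the decoder. For a $2q$-admissible seminorm $N$, take a Borel selection
\begin{equation}\label{eq:decoder}
(\hat x,\hat e)\in\arg\min\bigl\{N(y-Ax-e):\ x\in\R^n,\ \|e\|_0\le q\bigr\}.
\end{equation}
The minimum is attained because it is a seminorm distance to a finite union of subspaces.

\begin{theorem}\label{thm:cx}
The decoder \eqref{eq:decoder} satisfies $\ell(\hat x-x)\le2N(z)$ for all $x$, all $z$ and all $q$-sparse $e$. Moreover,
\[
W_{2q}\le R_q^{\rm cx}\le2W_{2q},\qquad W_{2q}\le R_q^{\rm sg}\le CW_{2q}.
\]
\end{theorem}

\begin{proof}
The true pair $(x,e)$ is feasible, so the residual $\hat z=y-A\hat x-\hat e$ has $N(\hat z)\le N(z)$. By admissibility,
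\[
\ell(\hat x-x)\le N\bigl(A(\hat x-x)+\hat e-e\bigr)=N(z-\hat z)\le2N(z).
\]
Taking expectations gives $R_q^{\rm cx}\le2W_{2q}$.

For the lower bound, Proposition~\ref{prop:basic} lets us assume $W_{2q}<\infty$. Given a $2q$-witness, apply Lemma~\ref{lem:coupling} with $z=-z'=Av+e$, $V=2v$ and $E=2e$. This gives $\E\ell(v)\le R_q^{\rm cx}$. Proposition~\ref{prop:dual} and \eqref{eq:classes} complete the proof.
\end{proof}

For a linear functional the factor $2$ disappears. The optimal estimator is then a vote among unbiased linear estimators.

\begin{corollary}\label{cor:functional}
Let $\ell(v)=|c^\top v|$, with $c$ in the robust subspace. Then
\[
R_q^{\rm cx}=W_{2q}=\min\Bigl\{\E\max_{|S|\le2q}|\ip{w_S}G|:\ A^\top w_S=c\text{ and }w_S\text{ vanishes on }S\Bigr\}.
\]
For a minimizing family $(w_S)$, a minimax estimator of $c^\top x$ is
\begin{equation}\label{eq:maxmin}
\max_{|S|\le q}\ \min_{|S'|\le q}\ \ip{w_{S\cup S'}}y .
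\end{equation}
\end{corollary}

\begin{proof}
For any feasible family, $\max_S|\ip{w_S}\cdot|$ is $2q$-admissible. Conversely, let $N$ be $2q$-admissible. The functional $Av+e\mapsto c^\top v$ on $\range A+\R^S$ is well defined and dominated by $N$. By the Hahn--Banach theorem it extends to a feasible $w_S$ with $|\ip{w_S}\cdot|\le N$. This proves the formula for $W_{2q}$. The minimum exists because the objective is a norm of $(w_S)$.

If $S$ contains the support $S_0$ of the corruption, then $\ip{w_S}y=c^\top x+\ip{w_S}z$. Choosing $S=S_0$ bounds \eqref{eq:maxmin} from below, and choosing $S'=S_0$ bounds it from above. So its error is at most $\max_S|\ip{w_S}z|$, which has expectation at most $W_{2q}$ when $z\preceq G$.
\end{proof}

The lower bound in Theorem~\ref{thm:cx} uses a noise law that is tailored to $A$. It says nothing about white Gaussian noise, where an estimator can exploit symmetry, independence and every higher moment. Our main theorem limits what all of this can gain.

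\begin{theorem}\label{thm:white}
For every matrix $A$, every seminorm $\ell$, and all integers $J\ge1$ and $k\ge0$ with $(4J)^Jk\le2q$,
\[
\frac{W_k}{(CJ)^{7J}\,\Lambda_k^{1/J}}\ \le\ R_q\ \le\ 2W_{2q}.
\]
\end{theorem}

The upper bound follows from Theorem~\ref{thm:cx}. The lower bound is proved in Section~\ref{sec:white}. For fixed $J$, it costs a constant factor in the budget and a factor $O(\Lambda_k^{1/J})$ in the error. Letting $J$ grow makes both costs subpolynomial.

\begin{corollary}\label{cor:white}
Let $\Lambda=\Lambda_{2q}$ and $L=\exp\bigl(C\sqrt{\log\Lambda\,\log\log\Lambda}\bigr)$. Then
\[
W_{\lfloor q/L\rfloor}/L\le R_q\le2W_{2q}.
\]
\end{corollary}

\begin{proof}
Take $J=\bigl\lceil\sqrt{\log\Lambda/\log\log\Lambda}\,\bigr\rceil$ in Theorem~\ref{thm:white}.
\end{proof}

\begin{remark}
The factor $L$ does not depend on the entries of $A$, and it depends on $n$ only through $d$. If $W_0<\infty$, then $d\le m$ and so $L=m^{o(1)}$. The width therefore determines polynomial rates. Suppose that, along a sequence of problems, $W_{\lfloor m^\beta\rfloor}=m^{f(\beta)+o(1)}$ for all $\beta$ in an open subinterval of $(0,1)$. Then $R_{\lfloor m^\beta\rfloor}=m^{f(\beta)+o(1)}$ wherever $f$ is continuous. As $f$ is monotone, this excludes at most countably many $\beta$.
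\end{remark}

\section{White Gaussian Noise}\label{sec:white}

Let $X=Av+e$ come from a witness. To use Lemma~\ref{lem:coupling}, we would like $X$ to be a difference of two Gaussian vectors. We will obtain this for a linear combination of a few dependent copies of $X$, which is still a signal plus a sparse vector.

There are three ingredients. First, we split the law of $X$ into regular components whose means are much shorter than $X$. Second, we show that regular laws with equal low moments are indistinguishable in Gaussian noise. Third, we find two linear combinations of independent copies that have the same low cumulants except for the mean. Together these let the adversary simulate the mean of a component. We then repeat the construction on the means.

\subsection{Regular Components}

A random vector $Y$ has \emph{Poincar\'e constant} at most $s^2$ if $\Var f(Y)\le s^2\,\E|\nabla f(Y)|^2$ for all smooth square-integrable $f$.

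\begin{definition}
A finitely valued random vector $X$ is \emph{$\sigma$-regular} if $X+\sigma G$, with $G$ independent of $X$, has Poincar\'e constant at most $2\sigma^2$.
\end{definition}

Regularity is invariant under translation. If $X_1,\dots,X_p$ are independent and $\sigma$-regular and $0\ne t\in\R^p$, then $\sum_it_iX_i$ is $\sigma|t|$-regular. This follows by tensorizing the Poincar\'e inequality.

The next proof uses the description of maximal correlation as a second derivative of entropy \cite{AGKN}.

\begin{lemma}\label{lem:decomp}
For every finitely valued $X$ and every $\sigma>0$, there is a finitely valued $Z$, coupled with $X$, such that each conditional law of $X$ given $Z$ is $\sigma$-regular and
\[
I(X;Z)\le\E|X|^2/\sigma^2 .
\]
\end{lemma}

\begin{proof}
Let $Y=X+\sigma G$. For a law $\nu$ on the support of $X$, put $F(\nu)=I_\nu(X;Y)-\frac12H(\nu)$, where $H$ is Shannon entropy. The function $F$ is continuous on a simplex. By Carath\'eodory's theorem, among the representations of the law of $X$ as a finite mixture $\sum_\zeta p_\zeta\nu_\zeta$ there is one that minimizes $\sum_\zeta p_\zeta F(\nu_\zeta)$. Let $Z$ be its index. Comparison with the trivial mixture gives
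\[
\tfrac12I(X;Z)\le I(X;Y)-I(X;Y\mid Z)\le I(X;Y)\le\frac{\E|X|^2}{2\sigma^2}.
\]

Now let $X$ have the law $\nu$ of one component, and let $\E f(X)=0$. For small $\delta$, split $\nu$ into the two laws $(1\pm\delta f)\nu$, indexed by a uniform sign $S$. This cannot decrease the objective, so $I(S;Y)\le\frac12I(S;X)$. Expanding both sides to second order in $\delta$ gives
\[
\E\bigl(\E[f(X)\mid Y]\bigr)^2\le\tfrac12\E f(X)^2 .
\]
The adjoint operator has the same norm, so $\Var\E[g(Y)\mid X]\le\frac12\Var g(Y)$ for all square-integrable $g$. By the Gaussian Poincar\'e inequality,
\[
\Var g(Y)=\E\Var(g(Y)\mid X)+\Var\E[g(Y)\mid X]\le\sigma^2\E|\nabla g(Y)|^2+\tfrac12\Var g(Y).\qedhere
\]
\end{proof}

\subsection{Moment Matching}

We need a moment matching estimate in which the dimension does not appear. The first step applies the Poincar\'e inequality repeatedly to Appell polynomials, a device used for clustering in \cite{KS,LL}.

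\begin{lemma}\label{lem:poly}
Let $V$ be a finite mixture of Gaussian vectors with Poincar\'e constant at most $s^2$, and let $Y=V+G$ with $G$ independent of $V$. Suppose $\epsilon=s\sqrt{r+1}\le\frac12$. If $g(Y)\in L^2$ is orthogonal to all polynomials in $Y$ of degree at most $r$, then
\[
\bigl\|\E[g(Y)\mid V]\bigr\|_{L^2}\le(2\epsilon)^{r+1}\|g(Y)\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Define the Hermite and Appell tensors by
\[
H_j(u)=\nabla_\theta^j\exp\bigl(\ip\theta u-|\theta|^2/2\bigr)\Big|_{\theta=0},\qquad
P_j(u)=\nabla_\theta^j\frac{\exp\ip\theta u}{\E\exp\ip\theta V}\Big|_{\theta=0}.
\]
We have $\E g(u+G)^2<\infty$ for almost every value $u$ of $V$. Hence $h_0(u)=\E g(u+G)$ is smooth, and at these values its derivatives are $h_j(u):=\nabla^jh_0(u)=\E[g(u+G)H_j(G)]$. Put $\beta_j^2=\E|h_j(V)|^2/j!$. Parseval's identity and the Poincar\'e inequality give
\begin{equation}\label{eq:beta}
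\sum_{j\ge0}\beta_j^2=\E g(Y)^2,\qquad
\E|h_j(V)-\E h_j(V)|^2\le s^2(j+1)!\,\beta_{j+1}^2 .
\end{equation}
We must bound $\beta_0$.

Let $\Theta$ be a symmetric tensor of order $i\le r$ with $|\Theta|=1$. For $j\le i$, write $\Theta[P_j]$ for its contraction with $P_j$ in $j$ indices. For $j\ge1$ we have $\E P_j(V)=0$ and $\nabla\Theta[P_j]=j\,\Theta[P_{j-1}]$. Induction with the Poincar\'e inequality therefore gives
\begin{equation}\label{eq:appell}
\E\bigl|\Theta[P_j(V)]\bigr|^2\le s^{2j}(j!)^2 .
\end{equation}

The $i$th derivative of $\exp\ip\theta Y/\E\exp\ip\theta Y$ at $\theta=0$ is a polynomial in $Y$ of degree $i$, so it is orthogonal to $g(Y)$. This generating function is the product of those defining $P_j(V)$ and $H_j(G)$. By the Leibniz rule,
\[
\ip\Theta{\E h_i(V)}=-\sum_{j=1}^i\binom ij\E\bigl\langle\Theta[P_j(V)],\,h_{i-j}(V)-\E h_{i-j}(V)\bigr\rangle .
\]
Apply Cauchy--Schwarz with \eqref{eq:beta} and \eqref{eq:appell}, and maximize over $\Theta$:
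\[
\frac{|\E h_i(V)|}{\sqrt{i!}}
\le\sum_{j=1}^is^{j+1}\sqrt{\frac{i!\,(i-j+1)}{(i-j)!}}\ \beta_{i-j+1}
\le\sum_{j=1}^i\epsilon^{j+1}\beta_{i-j+1}.
\]
Using \eqref{eq:beta} once more, we get
\[
\beta_i\le\epsilon\beta_{i+1}+\sum_{j=1}^i\epsilon^{j+1}\beta_{i-j+1}\qquad(0\le i\le r).
\]
If $\beta_0\le\dots\le\beta_i$, the sum is at most $\epsilon^2\beta_i/(1-\epsilon)\le\beta_i/2$. Then $\beta_i\le2\epsilon\beta_{i+1}\le\beta_{i+1}$. By induction, $\beta_0\le(2\epsilon)^{r+1}\beta_{r+1}\le(2\epsilon)^{r+1}\|g(Y)\|_{L^2}$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $X$ and $X'$ be $\rho$-regular, with the same mixed moments of all orders up to $2r$, where $r\ge1$. If $\tau>0$ and $\kappa=4\rho\sqrt{r+1}/\tau<1$, then
\[
\TV(X+\tau G,\ X'+\tau G)\le\kappa^{r+1}\,\frac{(\E|X|^2)^{1/2}}{\tau}.
\]
\end{lemma}

\begin{proof}
Let $Y_t=tX+B_t$ for $0\le t\le\tau^{-2}$, where $B$ is an independent Brownian motion. Fix $t>0$ and put $\lambda^2=1/t-\rho^2\ge\tau^2/2$. We can realize $Y_t/(t\lambda)$ as $V+G$, where $V=(X+\rho G')/\lambda$ and $G,G'$ are independent standard Gaussian vectors. The Poincar\'e constant of $V$ is at most $4\rho^2/\tau^2$. Since $X\to V\to Y_t$ is a Markov chain, Lemma~\ref{lem:poly} gives
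\begin{equation}\label{eq:contract}
\|\E[g(Y_t)\mid X]\|_{L^2}\le\kappa^{r+1}\|g(Y_t)\|_{L^2}
\end{equation}
whenever $g(Y_t)$ is orthogonal to the polynomials of degree at most $r$.

Let $\mu_t(y)=\E[X\mid Y_t=y]$. Let $p_t$ be the polynomial map of degree at most $r$ that minimizes $\E|X-p_t(Y_t)|^2$. The $i$th coordinate $g$ of $\mu_t-p_t$ satisfies \eqref{eq:contract}, so
\[
\E g(Y_t)^2=\E[g(Y_t)X_i]\le\kappa^{r+1}\|g(Y_t)\|_{L^2}\|X_i\|_{L^2}.
\]
Summing the resulting bounds over $i$ gives
\begin{equation}\label{eq:drift}
\E|\mu_t(Y_t)-p_t(Y_t)|^2\le\kappa^{2r+2}\,\E|X|^2 .
\end{equation}

The normal equations for $p_t$ are nonsingular, are continuous in $t$, and involve only moments of $X$ of order at most $2r$. So $X'$ yields the same polynomial $p_t$. Compose $p_t$ with the nearest-point projection onto a ball that contains the supports of $X$ and $X'$. This gives a bounded drift $\bar p_t$, and \eqref{eq:drift} holds with $\bar p_t$ for both $X$ and $X'$.

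By the innovation theorem \cite[Chapter 7]{LS}, the process $Y_t-\int_0^t\mu_u(Y_u)\,du$ is a Brownian motion. Let $Q$ be the law on $[0,\tau^{-2}]$ of the diffusion started at $0$ with drift $\bar p_t$ and identity diffusion matrix. Both drifts are bounded, so Girsanov's theorem gives
\[
\KL\bigl(\mathrm{Law}(Y)\,\|\,Q\bigr)=\frac12\int_0^{\tau^{-2}}\E|\mu_t(Y_t)-\bar p_t(Y_t)|^2\,dt\le\frac{\kappa^{2r+2}\,\E|X|^2}{2\tau^2}.
\]
The process built from $X'$ obeys the same bound with the same $Q$. Apply Pinsker's inequality and the triangle inequality, and evaluate at $t=\tau^{-2}$.
\end{proof}

\subsection{Moving Only the Mean}

\begin{lemma}\label{lem:coeff}
For each integer $p\ge2$ there are $t,t'\in[-2p^2,2p^2]^p$ such that
\[
\sum_it_i-\sum_it_i'=1,\qquad\sum_it_i^l=\sum_i(t_i')^l\quad(2\le l\le p).
\]
\end{lemma}

\begin{proof}
Let $F(u)=\sum_ib_iu^i$ be the Chebyshev polynomial of degree $p$, and put $F_j(u)=\sum_{i\ge j}b_iu^{i-j}$. By Taylor's theorem and Markov's inequality for polynomials, $|F_j|\le\max_{[-1,1]}|F^{(j)}|\le p^{2j}$ on $[-1,1]$. Let $\delta=1/(2p^2)$ and
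\[
\tilde F=\sum_{j=0}^p\frac{(-\delta)^j}{j!}F_j .
\]
Then $|\tilde F-F|\le\exp(1/2)-1<1$ on $[-1,1]$. Since $F$ alternates between $1$ and $-1$ at $p+1$ points, $\tilde F$ has $p$ roots $\tilde u_i$ in $[-1,1]$. Let $u_i$ be the roots of $F$. By construction, $w^p\tilde F(1/w)$ is the truncation of $\exp(-\delta w)\,w^pF(1/w)$ at degree $p$. Thus
\[
\prod_i(1-\tilde u_iw)=\exp(-\delta w)\prod_i(1-u_iw)+O(w^{p+1}).
\]
Take logarithms and compare coefficients. The choice $t_i=\tilde u_i/\delta$, $t_i'=u_i/\delta$ has the stated properties.
\end{proof}

\subsection{The Attack}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:white}]
By Proposition~\ref{prop:basic} we may assume $W_k<\infty$. Write $\Lambda=\Lambda_k$. Fix a $k$-witness $(v,e)$ such that $X=Av+e$ has $\E|X|^2\le\Lambda$. We will bound $\E\ell(v)$. Put $\sigma^2=3\Lambda^{1/J}$.

\medskip\noindent
\emph{Step 1: a chain of shrinking means.}
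We build a Markov chain of finitely valued variables $Z_0=(v,e),Z_1,\dots,Z_J$. Write
\[
a_j=a_j(Z_j)=\E[X\mid Z_j],\qquad v_j=v_j(Z_j)=\E[v\mid Z_j].
\]
Given $Z_j$, let $Y_j=a_j+\sigma G_j$ with a fresh standard Gaussian $G_j$. Using fresh randomness, draw $Z_j^*$ from the conditional law of $Z_j$ given $Y_j$. Put $a_j^*=a_j(Z_j^*)$ and $v_j^*=v_j(Z_j^*)$. The pairs $(Z_j^*,Y_j)$ and $(Z_j,Y_j)$ have the same law. So $G_j^*=(Y_j-a_j^*)/\sigma$ is standard Gaussian, and
\begin{equation}\label{eq:resample}
a_j-a_j^*=\sigma G_j^*-\sigma G_j .
\end{equation}
Apply Lemma~\ref{lem:decomp} to the conditional law of $a_j$ given each value of $Z_j^*$, and draw the component index given $(a_j,Z_j^*)$. Let $Z_{j+1}$ consist of $Z_j^*$ and this index. Then $a_{j+1}=\E[a_j\mid Z_{j+1}]$ and $v_{j+1}=\E[v_j\mid Z_{j+1}]$, and each conditional law of $a_j$ given $Z_{j+1}$ is $\sigma$-regular.

By the chain rule and data processing,
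\[
I(a_j;Z_{j+1})\le I(a_j;Y_j)+\frac{\E|a_j|^2}{\sigma^2}\le\frac{3\,\E|a_j|^2}{2\sigma^2}.
\]
Since $a_j\preceq G$, the Gibbs variational inequality shows that any law $\nu$ with mean $b$ satisfies
\[
\KL(\nu\,\|\,\mathrm{Law}(a_j))\ge|b|^2-\log\E\exp\ip b{a_j}\ge|b|^2/2 .
\]
Apply this to the conditional laws given $Z_{j+1}$. We obtain $\E|a_{j+1}|^2\le2I(a_j;Z_{j+1})\le\Lambda^{-1/J}\E|a_j|^2$. Hence
\begin{equation}\label{eq:energy}
\E|a_j|^2\le\Lambda\ \text{ for all }j,\qquad\E|a_J|^2\le1 .
\end{equation}

The vector $v_j^*$ has the law of $v_j$ and is a function of $Z_{j+1}$. By the triangle and Jensen inequalities, $\E\ell(v_j)=\E\ell(v_j^*)\le\E\ell(v_{j+1})+\E\ell(v_j-v_j^*)$. Summing over $j$ gives
\begin{equation}\label{eq:telescope}
\E\ell(v)\le\E\ell(v_J)+\sum_{j<J}\E\ell(v_j-v_j^*).
\end{equation}
We will bound each of these $J+1$ terms by an attack.

\medskip\noindent
\emph{Step 2: simulating one mean.}
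Take $t,t'$ from Lemma~\ref{lem:coeff} with $p=2J$. Let $K=4J$, and list the numbers $t_1,\dots,t_p,-t_1',\dots,-t_p'$ as $\gamma_1,\dots,\gamma_K$. Then
\[
\sum_i\gamma_i=1,\qquad1\le\Gamma:=\sum_i|\gamma_i|\le32J^3 .
\]
Define $\eta\in(0,1)$ and $\tau$ by
\begin{equation}\label{eq:param}
4(J+1)\Gamma^J\sqrt{2JK^J\eta}=\tfrac12,\qquad
\tau=4\Gamma\sigma\sqrt{J+1}\,\bigl(\sqrt\Lambda/\eta\bigr)^{1/J}.
\end{equation}

Condition on a value of $Z_{j+1}$. With $p$ independent samples $Z^{(i)}$ from the conditional law of $Z_j$, form
\[
D=\sum_{i\le p}t_i\bigl(a_j(Z^{(i)})-a_{j+1}\bigr).
\]
Form $D'$ in the same way from $t'$ and samples $Z^{(p+1)},\dots,Z^{(2p)}$. Both vectors are centered and $\rho$-regular, with $\rho=\sigma|t|=\sigma|t'|\le\sigma\Gamma$. For $l\ge2$, the $l$th cumulant tensor of $D$ is $\sum_it_i^l$ times the $l$th conditional cumulant tensor of $a_j$. So $D$ and $D'$ have the same moments up to order $2J$. Lemma~\ref{lem:moments} with $r=J$ gives
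\[
\TV(D+\tau G,\ D'+\tau G)\le\frac\eta{\sqrt\Lambda}\cdot\frac\Gamma\tau\cdot\E\bigl[|a_j|^2\bigm|Z_{j+1}\bigr]^{1/2}.
\]
By \eqref{eq:energy} and $\tau\ge\Gamma$, the right side has expectation at most $\eta$.

Take a maximal coupling of the two noisy vectors, written $D+g_0'$ and $D'+g_0$, and extend it to the underlying samples. We obtain $Z^{(1)},\dots,Z^{(K)},g_0,g_0'$ with the following properties. Given $Z_{j+1}$, each $Z^{(i)}$ has the conditional law of $Z_j$, and each of $g_0,g_0'$ has law $\mathcal N(0,\tau^2I)$. Outside an event of unconditional probability at most $\eta$,
\begin{equation}\label{eq:onelevel}
\sum_{i\le K}\gamma_i\,a_j(Z^{(i)})=a_{j+1}+g_0-g_0' .
\end{equation}

\medskip\noindent
\emph{Step 3: recursion.}
We claim that for each $0\le j\le J$ there is a randomized procedure that takes $Z_j$ as input and returns $(V,E,g,g')$ such that:
\begin{enumerate}
\item[(a)] $\|E\|_0\le K^jk$;
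\item[(b)] $\E[V\mid Z_j]=v_j$ and $\|\ell(V)\|_{L^2}\le2\Gamma^jW_k$;
\item[(c)] given $Z_j$, each of $g,g'$ has law $\mathcal N(0,s_j^2I)$, for a constant $s_j\le j\Gamma^j\tau$;
\item[(d)] $\Prb(AV+E\ne a_j+g-g')\le jK^j\eta$.
\end{enumerate}
For $j=0$, return $(v,e,0,0)$. Property (b) is then part of Proposition~\ref{prop:dual}.

To pass from $j$ to $j+1$, first generate the variables of Step 2. Run the $j$th procedure on each $Z^{(i)}$, with independent randomness, to get $(V_i,E_i,g_i,g_i')$. Return
\[
V=\sum_{i=1}^K\gamma_iV_i,\qquad E=\sum_{i=1}^K\gamma_iE_i,\qquad
g=g_0+\sum_{i=1}^K\gamma_ig_i,\qquad g'=g_0'+\sum_{i=1}^K\gamma_ig_i' .
\]
Property (a) is clear. Each pair $(Z^{(i)},Z_{j+1})$ has the law of $(Z_j,Z_{j+1})$. So (b) follows from $\sum_i\gamma_i=1$ and Minkowski's inequality, and (d) follows from \eqref{eq:onelevel} and a union bound.

For (c), condition on $Z_{j+1}$ and on all the variables of Step 2. Whatever their values, $g_1,\dots,g_K$ are independent with law $\mathcal N(0,s_j^2I)$. They are therefore independent of $(Z_{j+1},g_0)$. Thus, given $Z_{j+1}$, the vector $g$ is centered Gaussian with variance $s_{j+1}^2=\tau^2+s_j^2\sum_i\gamma_i^2$ in each direction, and $s_{j+1}\le\tau+\Gamma s_j$. The same argument applies to $g'$. This proves the claim.

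\medskip\noindent
\emph{Step 4: applying the attacks.}
Put $s=\sigma+2J\Gamma^J\tau+1/\eta$.

For $j<J$, run the $j$th procedure on $Z_j$ and on $Z_j^*$ with independent randomness, and mark the second output with stars. By (d) and \eqref{eq:resample}, outside an event of probability at most $2JK^J\eta$,
\[
A(V-V^*)+(E-E^*)=\bigl(\sigma G_j^*+g+{g^*}'\bigr)-\bigl(\sigma G_j+g'+g^*\bigr).
\]
By (c), each bracket on the right has law $\mathcal N(0,(\sigma^2+2s_j^2)I)$, and $\sigma^2+2s_j^2\le s^2$. By (a), $\|E-E^*\|_0\le2K^{J-1}k\le2q$. Use Lemma~\ref{lem:coupling} where the identity holds, and Cauchy--Schwarz with (b) where it fails. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:term}
\E\ell(v_j-v_j^*)\le\E\ell(V-V^*)\le2sR_q+4\Gamma^JW_k\sqrt{2JK^J\eta}.
\end{equation}

For the last term, run the $J$th procedure on $Z_J$. Given $Z_J$, and independently of the procedure, couple $h,h'\sim\mathcal N(0,\eta^{-2}I)$ so that $h-h'=a_J$ with conditional probability at least $1-\eta|a_J|$. This is possible by Pinsker's inequality. By (d) and \eqref{eq:energy}, outside an event of probability at most $2JK^J\eta$,
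\[
AV+E=(h+g)-(h'+g').
\]
Each bracket has law $\mathcal N(0,(\eta^{-2}+s_J^2)I)$, and $\|E\|_0\le K^Jk\le2q$. So the right side of \eqref{eq:term} also bounds $\E\ell(v_J)$.

Combining \eqref{eq:telescope}, \eqref{eq:param} and \eqref{eq:term}, we get
\[
\E\ell(v)\le2(J+1)sR_q+W_k/2 .
\]
By Proposition~\ref{prop:dual}, the left side can be made arbitrarily close to $W_k$. Hence $W_k\le4(J+1)sR_q$. Finally, \eqref{eq:param} gives $1/\eta\le(CJ)^{7J}$ and $\tau\le CJ^{11}\Lambda^{1/J}$. After enlarging $C$, we have $4(J+1)s\le(CJ)^{7J}\Lambda^{1/J}$.
\end{proof}

\section{Stylized Applications}\label{sec:apps}

Both applications use the same witness. Let $1\le k\le M/2$, let $G_M$ be standard Gaussian in $\R^M$, and let $S$ be the set of indices of its $k$ largest coordinates. By symmetry, $\xi=\E[G_M\mid S]\preceq G_M$ has the form
\begin{equation}\label{eq:xi}
\xi_j=\alpha\quad(j\in S),\qquad\xi_j=-\frac{k\alpha}{M-k}\quad(j\notin S).
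\end{equation}
Comparison with the maxima over $k$ disjoint blocks shows that $\alpha\ge c_0\sqrt{\log(M/k)}$.

\subsection{Weakly Calibrated Sensors}\label{sec:sensors}

Consider Example~\ref{ex:sensors}, with $M$ divisible by $4$ and $\ell(\theta,x)=|\theta|$.

\begin{proposition}\label{prop:sensors}
For $q=M/4$ we have $\omega_{2q}=O(1)$ and $R_q=M^{1/2+o(1)}$. On the other hand, let $v$ be deterministic, and suppose that two standard Gaussian vectors can be coupled so that $\Prb(\|z-z'-Av\|_0\le2q)\ge\frac12$. Then $\ell(v)\le C\sqrt{\log M}$.
\end{proposition}

\begin{proof}
After $2q$ deletions, at least $M/2$ sensors remain. They give independent unbiased estimates of $\theta$, each with variance $O(M)$. So $\omega_{2q}=O(1)$, and $R_q=O(\sqrt{M\log M})$ by Proposition~\ref{prop:basic} and Theorem~\ref{thm:cx}.

For the lower bound, take $x=\sqrt M\,\xi$ and $\theta=\sqrt M\,k\alpha/(M-k)$. The sensor values $\theta+x_j$ vanish outside $S$, and a $k$-sparse $e$ cancels the others. The calibration rows then carry an isometric image of $\xi$. So this is a $k$-witness, and $W_k\ge c_0k/\sqrt M$. Corollary~\ref{cor:white} gives $R_q\ge M^{1/2-o(1)}$.

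Now let $v=(\theta,x)$ be deterministic. Write the calibration part of $Av$ as $bw$, where $b=|x|/\sqrt M$ and $w$ is a unit vector supported on the calibration rows with $\|w\|_\infty\le1/M$. Let $\lambda=C\sqrt{\log M}$. By a union bound, there is an outcome at which $\|z-z'\|_\infty\le\lambda$, $|\ip w{z-z'}|\le\lambda$, and $z-z'=Av$ outside a set $S'$ of at most $M/2$ rows. At this outcome,
\[
\Bigl(1-\frac1{2M}\Bigr)b\le\sum_{i\notin S'}w_i(z-z')_i\le\frac32\lambda ,
\]
so $b\le2\lambda$. At least $M/2$ sensors satisfy $|\theta+x_j|\le\lambda$, and one of them has $x_j^2\le2b^2$. Hence $|\theta|\le4\lambda$.
\end{proof}

\subsection{Oversampled Orthonormal Transforms}\label{sec:repeat}

In the oversampled DCT model of \cite{HRAT}, estimating the coefficient of one atom amounts to estimating a scalar from repeated readings. So let $A$ be a column of $m$ ones, and let $1\le k\le m/2$. The witness \eqref{eq:xi} with $M=m$ bounds $W_k$ from below. For an upper bound, let $w_S$ be uniform outside $S$, so that $\|w_S-w_\emptyset\|_1\le2k/m$. We obtain
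\[
c_0\frac km\sqrt{\log\frac mk}\le W_k\le\frac1{\sqrt m}+C\frac km\sqrt{\log m}.
\]
When $k$ and $q$ are both of order $\sqrt m$, this gives $W_k\asymp\sqrt{(\log m)/m}$. For white Gaussian noise, however, the median has error $O(m^{-1/2})$. This is the familiar gap between subgaussian and Gaussian robust mean estimation (see \cite{LM}). It shows that $L$ in Corollary~\ref{cor:white} cannot be a constant.

\section{Relation to other recovery problems}

\subsection{Moduli of Continuity and Robust Regression}\label{sec:modulus}

For a linear functional on a convex parameter set, a two-point modulus of continuity determines the minimax error \cite{Don}. On a union of convex sets, the general upper and lower bounds differ by the square root of the logarithm of the number of sets \cite{CL,JN}. Sparse corruption produces $\binom mq$ sets. This is the origin of the gap in the bounds
\[
c_0\,\omega_{2q}\le R_q\le2\sqrt{\Lambda_{2q}}\,\omega_{2q}.
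\]
Guarantees for bounded noise in secure estimation are likewise expressed through the conditioning of submatrices \cite{LSE}. Up to factors $q^{o(1)}$, Section~\ref{sec:repeat} attains the left side and Section~\ref{sec:sensors} attains the right side. Proposition~\ref{prop:sensors} also shows that the gap remains when the two-point bound is allowed to use an adaptive adversary.

For a fixed design, the breakdown point of a linear aspect of the parameter was studied by M\"uller \cite{Mul}. It describes when the error is finite. Sharp or nearly sharp rates under contamination are known for random designs \cite{DT,Gao,DGKPX,LN} and for constrained location models \cite{PN}. Those results concern identically distributed observations. Theorem~\ref{thm:white} has a weaker approximation factor, but it applies to each individual matrix, including matrices for which only part of the signal is identifiable.

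\subsection{Sums of Gaussian Vectors}

Hua, Song and Tudose \cite{HST}, building on Song \cite{Song}, proved that every $X\preceq G$ is a sum of three standard Gaussian vectors. Lemma~\ref{lem:coupling} has room for only two, one for each explanation of the data. Talagrand showed that two summands are not enough in the corresponding convexity problem, even after a constant dilation \cite{Tal}. Section~\ref{sec:white} does not use the three-Gaussian theorem. It reaches two summands by passing to a linear combination of $(4J)^J$ dependent copies of $X$, which the sparse corruption model can absorb.

Lemma~\ref{lem:decomp} is in the spirit of Austin's decomposition into concentrated measures \cite{Aus} and of decompositions through Gaussian channels \cite{EM}. Klartag and Ordentlich \cite{KO} relate Poincar\'e constants to contraction under Gaussian noise. Other settings in which low-degree closeness implies closeness in total variation after noise appear in \cite{HKKLMT}.

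\section{Conclusion}

The robust subspace tells us which features of a signal survive sparse corruption, and the robust width tells us how accurately they can be estimated. For subgaussian noise, the width gives the minimax error up to constants. For white Gaussian noise, it does so up to subpolynomial factors in the error and in the budget, for every matrix and every seminorm.

Three limitations remain. We have not shown that $R_q\ge W_{2q}/\mathrm{polylog}(m)$, which would remove the change of budget. Our attack depends on the noise, so the lower bound does not apply to an adversary who must commit in advance. Finally, the results concern information and not computation: the decoders search over supports, and by \cite{HRAT} it is already NP-hard to decide whether $W_{2q}$ is finite for the Euclidean loss.

\begin{thebibliography}{99}\small

\bibitem{AGKN} V. Anantharam, A. Gohari, S. Kamath and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

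\bibitem{Aus} T. Austin. Measure concentration and the weak Pinsker property. \emph{Publ. Math. IH\'ES} 128, 2018.

\bibitem{BJK} K. Bhatia, P. Jain and P. Kar. Robust regression via hard thresholding. \emph{NeurIPS}, 2015.

\bibitem{CL} T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.} 32, 2004.

\bibitem{CR} E. Cand\`es and P. Randall. Highly robust error correction by convex programming. \emph{IEEE Trans. Inform. Theory} 54, 2008.

\bibitem{CT} E. Cand\`es and T. Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory} 51, 2005.

\bibitem{DGLN} D. Dadush, S. Garg, S. Lovett and A. Nikolov. Towards a constructive version of Banaszczyk's vector balancing theorem. \emph{Theory Comput.} 15, 2019.

\bibitem{DT} A. Dalalyan and P. Thompson. Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. \emph{NeurIPS}, 2019.

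\bibitem{DGKPX} I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia and D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.

\bibitem{Don} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 1994.

\bibitem{EM} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. arXiv:2109.00709, 2021.

\bibitem{FTD} H. Fawzi, P. Tabuada and S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. \emph{IEEE Trans. Automat. Control} 59, 2014.

\bibitem{Gao} C. Gao. Robust regression via multivariate regression depth. \emph{Bernoulli} 26, 2020.

\bibitem{HRAT} V. Halder, A. Reiffers-Masson, A. A\"issa-El-Bey and G. Thoppe. Robustness to sparse adversarial corruption in arbitrary linear measurements: beyond exact recovery. arXiv:2510.24215, 2025.

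\bibitem{HKKLMT} J.-T. Hsieh, D. M. Kane, P. K. Kothari, J. Li, S. Mohanty and S. Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850, 2026.

\bibitem{HST} D. M. Hua, A. Song and S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.

\bibitem{JN} A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. \emph{Inf. Inference} 9, 2020.

\bibitem{KO} B. Klartag and O. Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.

\bibitem{KS} P. K. Kothari and J. Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465, 2017.

\bibitem{LSE} C. Lee, H. Shim and Y. Eun. On redundant observability: from security index to attack detection and resilient state estimation. \emph{IEEE Trans. Automat. Control} 64, 2019.

\bibitem{LN} Y. Li and M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026.

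\bibitem{LS} R. S. Liptser and A. N. Shiryaev. \emph{Statistics of Random Processes I}, 2nd ed. Springer, 2001.

\bibitem{LL} A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. \emph{STOC}, 2022.

\bibitem{LM} G. Lugosi and S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.} 49, 2021.

\bibitem{Mul} C. H. M\"uller. Breakdown points for designed experiments. \emph{J. Statist. Plann. Inference} 45, 1995.

\bibitem{PN} T. Peng and M. Neykov. Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints. arXiv:2610.36283, 2026.

\bibitem{Song} A. Song. Sum of Gaussian vectors and large sets. arXiv:2602.22342, 2026.

\bibitem{Tal} M. Talagrand. Are all sets of positive measure essentially convex? In \emph{Geometric Aspects of Functional Analysis}, Birkh\"auser, 1995.

\bibitem{vH} R. van Handel. On the subgaussian comparison theorem. Preprint, 2025.

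\end{thebibliography}

\end{document}
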